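\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\def\qed{\hfill$\Box$\medskip}
\def\proof{\noindent{\it Proof.}\ }
\title{A square-integrability test for the hazard rate in a first-passage filtering model with unbounded observation drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how far the representation theorem for the filtering model of Nakagawa and Nakashima extends when the observation drift blows up at the barrier. We add a drift $\beta$ that is bounded away from the barrier and satisfies $\int_0^1x|\beta(x)|dx<\infty$. The compensator of the first passage time is then either absolutely continuous or singular. It is singular whenever the two-point function of $\beta$ along a three-dimensional Bessel process is not square integrable near time zero. For $\beta(x)=O(1/x)$ this is the only obstruction. Examples show that this converse fails under every bound $\omega(x)/x$ with $\omega(0+)=\infty$. For $\beta(x)=x^{-p}\sin(x^{-q})$, $0\le p<2$, $q>0$, a hazard rate exists exactly when $p<1+q/2$.
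\end{abstract}

\section{Introduction}
Duffie and Lando \cite{DL} found that the first passage time of a diffusion has a hazard rate if the diffusion is seen only through noisy reports. Kusuoka \cite{Ku} and Nakagawa \cite{Ng} treated continuous observation by a change of measure. Nakashima \cite{Ns} decomposed the filter in Nakagawa's model into a time integral, a Brownian integral, and an integral against the default indicator compensated by its hazard rate. \c{C}etin \cite{Ce} and Frey, R\"osler and Lu \cite{FRL} obtained hazard rates in related models. Bedini, Buckdahn and Engelbert \cite{BBE} found a singular compensator in a different model, where the observation is a Brownian bridge of random length.

In the filtering models above, the observation drift is bounded near the barrier. The change of measure extends at once to a drift $\beta$ of finite energy, meaning $\int_0^1x\beta(x)^2dx<\infty$. We know of no published result on the hazard rate beyond that case. The energy corresponds to the trace of a two-point function. We show that the Hilbert--Schmidt norm of the same function limits every extension of the theorem in \cite{Ns}, and that this limit is attained for $\beta(x)=O(1/x)$. Neither statement needs a sign, monotonicity or smoothness condition.

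We begin with a theorem that involves no stopping time. Call a Borel function $\beta:(0,\infty)\to\mathbf R$ {\it admissible} if it is bounded on $[\epsilon,\infty)$ for each $\epsilon>0$ and $\int_0^1x|\beta(x)|dx<\infty$. We set $\beta(0)=0$. Under $P_x$, let $R$ be a three-dimensional Bessel process started at $x\ge0$, and let $w$ be an independent Brownian motion. Put
$$
m_r=\beta(R_r),\qquad \eta_t=w_t+\int_0^tm_r\,dr,\qquad
J_x(T)=\int_0^T\!\!\int_0^T\big(E_x[m_rm_s]\big)^2\,dr\,ds .
$$
Section \ref{s2} shows that these are well defined, with $J_x(T)\in[0,\infty]$. Let $\mu_T$ be the law of $\eta|_{[0,T]}$ under $P_0$. We write $\mathbb W$ for Wiener measure on any time interval, and call $\beta$ {\it regular} if $\mu_1\ll\mathbb W$.

\begin{thm}\label{th1}
In {\rm(1)--(4)}, let $\beta$ be admissible.\\
{\rm(1)} If $\beta$ is not regular, then $\mu_1\perp\mathbb W$.\\
{\rm(2)} If $\beta$ is regular, then $J_0(1)<\infty$.\\
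{\rm(3)} If $\sup_{x>0}J_x(\epsilon)\le1/36$ for some $\epsilon>0$, then $\beta$ is regular.\\
{\rm(4)} If $x\beta(x)$ is bounded on $(0,1]$, then $\beta$ is regular if and only if $J_0(1)<\infty$.\\
{\rm(5)} Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(x)\to\infty$ as $x\downarrow0$. There is an admissible, integrable $\beta\in C^\infty(0,\infty)$ with $0\le\beta(x)\le\omega(x)/x$ and $J_0(1)<\infty$ that is not regular.
\end{thm}

We turn next to the filtering model. Let $B,\hat B,W$ be independent Brownian motions of dimensions $1,d,1$ under $P$. Consider
\begin{align*}
dX_t&=dB_t+b_0(t,X_t,Z_t)dt,\qquad X_0=x_0>0,\\
dZ_t&=\sigma_1(t,X_t,Z_t)d\hat B_t+b_1(t,X_t,Z_t)dt,\qquad Z_0=z_0,\\
dY_t&=\sigma_2(t,Y_t)\{dW_t+\beta(X_{t\wedge\tau})dt\}+b_2(t,X_{t\wedge\tau},Y_t)dt,\qquad Y_0=y_0,
\end{align*}
where $\tau=\inf\{t:X_t=0\}$. The functions $b_i,\sigma_i$ are bounded and $C^1$, and $\inf\sigma_2>0$. The case $\beta=0$ is the model of \cite{Ns}. Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by $Y$ and $N_t=1_{\{\tau\le t\}}$, and let $\Lambda$ be the $(\mathcal F_t)$-compensator of $N$. We say that $\tau$ {\it has a hazard rate} if $\Lambda$ is almost surely absolutely continuous.

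\begin{thm}\label{th2}
Let $\beta$ be admissible.\\
{\rm(1)} If $\beta$ is regular, then $\tau$ has a hazard rate. Moreover, there is an $(\mathcal F_t)$-Brownian motion $\bar W$ such that every $(\mathcal F_t)$-local martingale starting at $0$ is a sum of stochastic integrals against $\bar W$ and $N-\Lambda$.\\
{\rm(2)} If $\beta$ is not regular, then $d\Lambda$ is almost surely singular to Lebesgue measure, and $\tau$ has no hazard rate.

In particular, $J_0(1)<\infty$ is necessary for a hazard rate, and it is sufficient if $x\beta(x)$ is bounded on $(0,1]$.
\end{thm}

In case (1) the filter therefore keeps the three-term form of \cite[Theorem 1.2]{Ns}. We do not claim the explicit formulas given there for the integrands. In case (2) the hazard rate used to state that theorem does not exist.

\begin{col}\label{cor}
{\rm(1)} Let $\beta$ be admissible with $0\le\beta(x)\le C/x$ on $(0,1]$. Then $\tau$ has a hazard rate if and only if
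$$
\sum_{j\ge0}\Big(\int_{2^{-j-1}}^{2^{-j}}\beta(x)dx\Big)^2<\infty .
$$
{\rm(2)} Let $\beta(x)=x^{-p}\sin(x^{-q})$ with $0\le p<2$ and $q>0$. Then $\tau$ has a hazard rate if and only if $p<1+q/2$.
\end{col}

For comparison, the energy in (2) is finite only when $p<1$. For general $\beta$ with $x\beta(x)$ unbounded, a gap remains between parts (2) and (3) of Theorem \ref{th1}.

Several of our ideas have precedents. For a Gaussian signal, square integrability of the mean and covariance is the classical criterion for equivalence with Wiener measure; see Shepp \cite{Sh}. Second moments of likelihood ratios are a standard tool for random shifts, as in the problem of Davis and Monroe \cite{DM}. Polynomial functionals of random shifts appear in Shamov \cite{Sm}. The cubic statistic behind Theorem \ref{th1}(5) is modelled on the multi-body changes of measure of Giacomin, Lacoin and Toninelli \cite{GLT} for marginal pinning models. Part (3) uses the John--Nirenberg argument. The main new step is Proposition \ref{p:lap}, which gives necessity with no pointwise bound on $\beta$ at the barrier.

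\section{Evaluation of two-point functions}\label{s2}
From now on $\beta$ is admissible, and $c,C$ are positive constants that may change from line to line. We write $\langle f,g\rangle=\int fg$ and $\|\cdot\|_p$ for the pairing and norms of Lebesgue measure.

We realize $R$ as the modulus of a Brownian motion in $\mathbf R^3$, and regard functions on $(0,\infty)$ as radial functions. Let $T_r$ be the heat semigroup on $\mathbf R^3$ and $G_z=\int_0^\infty e^{-zr}T_r\,dr$. For radial $f\ge0$ and $\lambda\ge0$,
\begin{equation}\label{green}
G_\lambda f(0)=\int_0^\infty2xe^{-\sqrt{2\lambda}\,x}f(x)dx,\qquad
G_\lambda f(x)\le e^{\sqrt{2\lambda}\,x}G_\lambda f(0).
\end{equation}
The inequality follows from the strong Markov property at the hitting time of $x$, whose Laplace transform under $P_0$ is $\sqrt{2\lambda}\,x/\sinh(\sqrt{2\lambda}\,x)$. With $\lambda=0$, the Markov property gives
$$
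E_x\Big[\Big(\int_0^\infty|m_r|1_{\{R_r\le1\}}dr\Big)^2\Big]\le2\Big(\int_0^12y|\beta(y)|dy\Big)^2<\infty .
$$
Hence $\eta$ and $J_x(T)$ are well defined.

Let $\zeta$ be a real measurable process with
\begin{equation}\label{int}
E\Big[\Big(\int_0^T|\zeta_r|dr\Big)^2\Big]<\infty\quad\text{for all }T>0 .
\end{equation}
Put $C_\zeta(r,s)=E[\zeta_r\zeta_s]$ and $\|\zeta\|_*=\|C_\zeta\|_2^{1/2}$. Thus $J_x(T)=\|m1_{[0,T]}\|_*^4$ under $P_x$. Let $\mathcal K$ be the set of finite sums $K=\sum_i\phi_i\otimes\phi_i$ with $\|K\|_2\le1$, where the $\phi_i$ are real, bounded and of bounded support.

\begin{lemma}\label{l:norm}
Let all processes below satisfy {\rm(\ref{int})}.\\
{\rm(1)} $\|\zeta\|_*^2=\sup_{K\in\mathcal K}E\langle K,\zeta\otimes\zeta\rangle\le E\|\zeta\|_2^2$.\\
{\rm(2)} If $\sum_j|\zeta^j|$ satisfies {\rm(\ref{int})}, then $\|\sum_j\zeta^j\|_*\le\sum_j\|\zeta^j\|_*$.\\
{\rm(3)} If the law of $\zeta$ is at most $A$ times the law of $\zeta'$, then $\|\zeta\|_*^2\le A\|\zeta'\|_*^2$.\\
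{\rm(4)} If $\zeta,\zeta'$ are independent and have paths in $L^2$, then $E[\langle\zeta,\zeta'\rangle^2]\le\|\zeta\|_*^2\|\zeta'\|_*^2$.
\end{lemma}
\proof
Let $\Pi_n$ average a function over the dyadic intervals of length $2^{-n}$ in $[0,n]$ and set it to zero elsewhere. Then $C_{\Pi_n\zeta}=(\Pi_n\otimes\Pi_n)C_\zeta$ is a positive semidefinite step kernel, and its norm increases to $\|C_\zeta\|_2$. Taking $K$ proportional to this kernel gives the equality in (1). The inequality holds because $C_\zeta(r,s)^2\le E[\zeta_r^2]E[\zeta_s^2]$.

For fixed $K$, the quantity $E\langle K,\zeta\otimes\zeta\rangle=E\sum_i\langle\phi_i,\zeta\rangle^2$ is the square of a seminorm. It is also the expectation of a nonnegative functional. This gives (2) and (3). Finally, $E[\langle\Pi_n\zeta,\Pi_n\zeta'\rangle^2]=\langle C_{\Pi_n\zeta},C_{\Pi_n\zeta'}\rangle$, so (4) follows from Fatou's lemma.
\qed

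In the rest of this section, $\beta$ vanishes on $(1,\infty)$ and $R_0=0$. For $z=\sigma+i\xi$ in the half-plane $\mathbb H=\{\sigma>0\}$, put $z'=\sigma/4+i\xi$ and
$$
\hat m(z)=\int_0^\infty e^{-zr}m_r\,dr,\quad
\Phi(z)=E_0|\hat m(z)|^2,\quad
V(z)=\Phi(z)-|E_0\hat m(z)|^2 .
$$
The function $\Phi$ is bounded. Let $u_z=G_z\beta$ and $k(r)=E_0m_r$, and let $\Gamma=C_{m-k}$ be the covariance of $m$.

\begin{prop}\label{p:lap}
With an absolute constant $C$, the following hold.\\
{\rm(1)} $V(z)=G_{2\sigma}|\nabla u_z|^2(0)=\int_0^\infty2xe^{-2\sqrt\sigma\,x}|u_z'(x)|^2dx$.\\
{\rm(2)} $(E_0|\hat m(z)|^4)^{1/2}\le C(\Phi(z)+\Phi(z'))$.\\
{\rm(3)} $\|\Gamma\|_2^2\le C\int_{\mathbb H}V^2\,d\sigma d\xi$.
\end{prop}
\proof
(1) Put $\psi_x(s)=1_{\{s>0\}}\partial_xT_s\beta(x)$. Since $\beta\in L^1(\mathbf R^3)$ is locally bounded off the origin,
\begin{equation}\label{psi}
|\psi_x(s)|\le C_n\min(s^{-1/2},s^{-2}),\qquad 1/n\le x\le n .
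\end{equation}
Thus $u_z'(x)=\int e^{-zs}\psi_x(s)ds$, and this formula extends $u_z'(x)$ continuously to $\sigma=0$.

Let $\phi$ be bounded and Borel. The conditional expectation of $\langle\phi,m\rangle$ at time $t$ is $\int_0^t\phi(r)m_r\,dr+H(t,R_t)$, where $H(t,x)=\int_0^\infty\phi(t+s)T_s\beta(x)ds$. Off the origin, $H$ solves $(\partial_t+\frac12\Delta)H=-\phi\beta$ with a locally bounded right side. Since $R$ never returns to $0$, the It\^o--Krylov formula applies for $t>0$. If $B^R$ is the Brownian motion driving $R$, we get
\begin{equation}\label{clark}
\langle\phi,m-k\rangle=\int_0^\infty\langle\phi,\psi_{R_t}(\cdot-t)\rangle\,dB^R_t .
\end{equation}
For $\phi(r)=e^{-zr}$ the integrand is $e^{-zt}u_z'(R_t)$. This proves (1).

(2) The Cauchy--Schwarz inequality and the resolvent identity give
\begin{equation}\label{res}
|G_zf|^2\le\sigma^{-1}G_\sigma|f|^2,\qquad
G_\lambda G_{\lambda'}|f|\le(\lambda'-\lambda)^{-1}G_\lambda|f|\quad(0<\lambda<\lambda').
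\end{equation}
Put $D(z)=(G_{\sigma/2}|\nabla u_z|^2(0))^{1/2}$. Resolvents are convolutions, and $u_z\in W^{1,1}(\mathbf R^3)$, so
$$
\nabla u_z=\nabla u_{z'}-\tfrac34\sigma\,G_z\nabla u_{z'} .
$$
By (\ref{res}), $G_{\sigma/2}|\sigma G_zf|^2(0)\le2G_{\sigma/2}|f|^2(0)$. Hence, by (1),
\begin{equation}\label{DV}
D(z)\le3V(z')^{1/2}.
\end{equation}
Let $f=|\nabla u_z|^2$ and $A=\int_0^\infty e^{-2\sigma t}f(R_t)dt$. By (\ref{green}), $G_{2\sigma}f(x)\le G_{\sigma/2}f(x)\le e^{\sqrt\sigma x}D(z)^2$. Since $\sqrt8-1\ge1$,
$$
E_0A^2=2G_{4\sigma}(fG_{2\sigma}f)(0)
\le2D(z)^2\int_0^\infty2xe^{-(\sqrt8-1)\sqrt\sigma x}f(x)dx\le2D(z)^4 .
$$
Now (\ref{clark}), the Burkholder--Davis--Gundy inequality and (\ref{DV}) give (2).

(3) Let $p_t(x)=\sqrt{2/\pi}\,x^2t^{-3/2}e^{-x^2/2t}$ be the density of $R_t$, with $p_t=0$ for $t\le0$. Put
$$
\Gamma_n(r,s)=\int_{1/n}^ndx\int p_t(x)\psi_x(r-t)\psi_x(s-t)\,dt .
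$$
By (\ref{clark}), $\langle K,\Gamma_n\rangle\uparrow\langle K,\Gamma\rangle$ for $K\in\mathcal K$. So $\|\Gamma\|_2\le\sup_n\|\Gamma_n\|_2$ by Lemma \ref{l:norm}(1). The bound (\ref{psi}) permits Fubini's theorem, and
$$
\|\Gamma_n\|_2^2=\iint_{[1/n,n]^2}dx\,dy\int_{\mathbf R}\langle\psi_x,\psi_y(\cdot-\theta)\rangle^2\Big(\int p_t(x)p_{t+\theta}(y)dt\Big)d\theta .
$$
We have $\int p_t(x)dt=2x$ and $\sup_tp_t(x)\le C/x$. The innermost integral is therefore at most
$$
C\min\Big(\frac xy,\frac yx\Big)\le\frac{4Cxy}{(x+y)^2}=2C\int_0^\infty4xy\,e^{-2\sqrt\sigma(x+y)}d\sigma .
$$
Plancherel's theorem in $\theta$ then yields
\begin{equation}\label{Gv}
\|\Gamma\|_2^2\le C\int_{\mathbb H}v^4\,d\sigma d\xi,\qquad
v(\sigma+i\xi)=\big(G_{2\sigma}|\nabla u_{i\xi}|^2(0)\big)^{1/2}.
\end{equation}

It remains to compare $v$ with $D$. Since $\partial_zG_z=-G_z^2$,
$$
\nabla u_{i\xi}=\nabla u_{\sigma+i\xi}+\int_0^\sigma G_{\theta+i\xi}\nabla u_{\theta+i\xi}\,d\theta .
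$$
For $0<\theta<\sigma$, (\ref{res}) gives $G_{2\sigma}|G_{\theta+i\xi}\nabla u_{\theta+i\xi}|^2(0)\le(\theta\sigma)^{-1}D(\theta+i\xi)^2$. By Minkowski's inequality,
$$
v(\sigma+i\xi)\le D(\sigma+i\xi)+\int_0^1t^{-1/2}D(t\sigma+i\xi)\,dt .
$$
Taking norms in $L^4(\mathbb H)$, we obtain $\|v\|_4\le(1+\int_0^1t^{-3/4}dt)\|D\|_4=5\|D\|_4$. Together with (\ref{DV}) and (\ref{Gv}), this proves (3).
\qed

\section{Absolute continuity theorem}
This section contains the proofs of parts (1)--(4) of Theorem \ref{th1}. We start with part (1).

\begin{lemma}\label{l:01}
{\rm(1)} For $0<\epsilon\le1$, $\beta$ is regular if and only if $\mu_\epsilon\ll\mathbb W$.\\
{\rm(2)} Adding a bounded function to $\beta$ affects neither regularity nor the finiteness of $J_0(1)$.\\
{\rm(3)} If $\beta$ is not regular, there is a Borel set $S\subset C[0,1]$, depending only on the germ of the path at $0$, with $\mathbb W(S)=0$ and $\mu_1(S)=1$.
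\end{lemma}
\proof
The path $m$ is bounded on $[\epsilon,1]$. Conditioning on $R$ and using the Cameron--Martin theorem, we get $\mu_1\sim\mu_\epsilon\otimes\mathbb W$, where the second factor governs the increments after time $\epsilon$. This gives (1). The same conditioning and Lemma \ref{l:norm}(1),(2) give (2).

Let $S_n$ be a $\mathbb W$-null Borel set that carries the singular part of $\mu_{1/n}$, viewed as a subset of $C[0,1]$. By the equivalence above, $S_n$ also carries the singular part of $\mu_1$. Hence so does the null set $S=\limsup_nS_n$. Blumenthal's law for $(R,w)$ gives $\mu_1(S)\in\{0,1\}$, and (3) follows.
\qed

Next we prove part (2). Regularity bounds all polynomial functionals of $m$ in probability, and Proposition \ref{p:lap} turns this into a bound on expectations.

\begin{lemma}\label{l:tight}
Let $\beta$ be regular and vanish on $(1,\infty)$, and fix $n\ge1$. As $K$ ranges over bounded Borel functions on $(0,\infty)^n$ with $\|K\|_2\le1$, the variables $\langle K,m^{\otimes n}\rangle$ are bounded in $P_0$-probability.
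\end{lemma}
\proof
By transience, $\int_1^\infty m_r^2dr<\infty$ almost surely. So the law of $\eta$ on $[0,\infty)$ is absolutely continuous with respect to $\mathbb W$.

Suppose first that $K$ is a step function on finitely many dyadic cubes of equal size, and vanishes on every cube with a repeated side. Let $I_K(\eta)=\int K\,d\eta^{\otimes n}$, which is a finite sum. Its second moment under $\mathbb W$ is at most $n!$. Hence the $I_K(\eta)$ are bounded in $P_0$-probability.

Given $R$, $I_K(\eta)$ is a Gaussian polynomial of degree at most $n$, with mean $\langle K,m^{\otimes n}\rangle$. The $L^4$ norm of such a polynomial is at most $3^{n/2}$ times its $L^2$ norm \cite[Chapter 5]{Ja}. The Paley--Zygmund inequality gives
$$
P_0\big[\,|I_K(\eta)|\ge\tfrac12|\langle K,m^{\otimes n}\rangle|\;\big|\;R\big]\ge\tfrac12\,9^{-n}.
$$
This proves the claim for such $K$. A general $K$ is the bounded almost everywhere limit of such functions, with norms at most $1$. Since $m\in L^1(0,\infty)$ almost surely, the claim follows.
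\qed

\begin{prop}\label{p:nec}
Let $\beta$ be regular and vanish on $(1,\infty)$. Then $V\in L^2(\mathbb H)$, $k\in L^2(0,\infty)$ and $J_0(\infty)<\infty$.
\end{prop}
\proof
Let $\mathbb H_n=\{0<\sigma\le n,\ |\xi|\le n\}$ and $A_n=\|\Phi1_{\mathbb H_n}\|_2<\infty$. If $A_n>0$, put $h=\Phi1_{\mathbb H_n}/A_n$ and $\Xi=\int h|\hat m|^2d\sigma d\xi$. Then $\Xi=\langle K,m\otimes m\rangle$ for the bounded kernel
$$
K(r,s)=\int h(\sigma+i\xi)e^{-\sigma(r+s)}\cos(\xi(r-s))\,d\sigma d\xi .
$$
Apply Plancherel's theorem in $r-s$, and the $L^2$-boundedness of the Laplace transform in $r+s$. This gives $\|K\|_2\le C$.

We have $E_0\Xi=A_n$. The map $z\mapsto z'$ sends $\mathbb H_n$ into itself and has Jacobian $1/4$. So Proposition \ref{p:lap}(2) gives
$$
(E_0\Xi^2)^{1/2}\le C\int h(z)(\Phi(z)+\Phi(z'))\,d\sigma d\xi\le3CA_n .
$$
Hence $P_0[\Xi\ge A_n/2]\ge c$, with $c$ independent of $n$. By Lemma \ref{l:tight}, $\sup_nA_n<\infty$. Since $V\le\Phi$, we get $V\in L^2(\mathbb H)$, and then $\Gamma\in L^2$ by Proposition \ref{p:lap}(3).

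For bounded $\phi$ with $\|\phi\|_2\le1$, the variables $\langle\phi,m\rangle$ have variance at most $\|\Gamma\|_2$. They are bounded in probability by Lemma \ref{l:tight}, so their means $\langle\phi,k\rangle$ are bounded. Thus $k\in L^2$ and $C_m=\Gamma+k\otimes k\in L^2$.
\qed

Theorem \ref{th1}(2) follows by applying this to $\beta1_{(0,1]}$ and using Lemma \ref{l:01}(2). The next proposition is part (3).

\begin{prop}\label{p:suf}
If $\sup_{x>0}J_x(\epsilon)\le1/36$ for some $\epsilon>0$, then $\beta$ is regular.
\end{prop}
\proof
We may assume $\epsilon\le1$. Start $R$ at $0$, and let $(R',m')$ be an independent copy of $(R,m)$. Fix $0<\delta<\epsilon$ and put $O_t=\int_\delta^tm_rm'_r\,dr$. By the Cameron--Martin formula, the law of $\eta^\delta=w+\int_0^\cdot m_r1_{\{r>\delta\}}dr$ on $[0,\epsilon]$ has a density $L_\delta$ with $\int L_\delta^2\,d\mathbb W=E[e^{O_\epsilon}]$.

Let $(\mathcal H_t)$ be the filtration of $(R,R')$. For a stopping time $\theta\in[\delta,\epsilon]$, the strong Markov property and Lemma \ref{l:norm}(4) give $E[(O_\epsilon-O_\theta)^2|\mathcal H_\theta]\le1/36$. Hence, for stopping times $\delta\le\theta\le\theta'\le\epsilon$,
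$$
E\big[\,|O_{\theta'}-O_\theta|\;\big|\;\mathcal H_\theta\big]\le1/3 .
$$
Apply this at the successive times when $O$ has moved by $1$. We obtain $P[|O_\epsilon|\ge n]\le3^{-n}$, so $E[e^{O_\epsilon}]\le\sum_{n\ge0}e^{n+1}3^{-n}$.

Thus $(L_\delta)$ is bounded in $L^2(\mathbb W)$. Since $\eta^\delta\to\eta$ uniformly as $\delta\downarrow0$, any weak limit point of $L_\delta$ is a density of $\mu_\epsilon$. Lemma \ref{l:01}(1) completes the proof.
\qed

Part (4) follows from parts (2), (3) and the next estimate.

\begin{prop}\label{p:hardy}
If $x\beta(x)$ is bounded on $(0,1]$ and $J_0(1)<\infty$, then $\sup_{x>0}J_x(\epsilon)\to0$ as $\epsilon\downarrow0$.
\end{prop}
\proof
The heat kernel from a point of modulus $x$ is at most $Cx^{-3}$ on the ball of radius $x/2$ about the origin. Hence $E_xR_r^{-2}\le Cx^{-2}$ for all $r$. For $0<\kappa\le1/2$ this gives
$$
E_x\int_0^{\epsilon\wedge\kappa x^2}m_r^2\,dr\le C(\epsilon+\kappa).
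$$
Suppose that $\kappa x^2<\epsilon$, so that $x^2+\epsilon\le2\epsilon/\kappa$. Comparing Gaussian densities, we see that the law of $R_{\kappa x^2}$ under $P_x$ is at most $e\kappa^{-3/2}$ times the law of $R_{x^2}$ under $P_0$. By the Markov property, the paths that follow these times satisfy the same inequality. Lemma \ref{l:norm}(1)--(3) now gives, for every $x>0$,
$$
J_x(\epsilon)^{1/4}\le C(\epsilon+\kappa)^{1/2}+(e\kappa^{-3/2})^{1/2}J_0(2\epsilon/\kappa)^{1/4}.
$$
Let $\epsilon\downarrow0$, and then $\kappa\downarrow0$.
\qed

\section{Construction of examples}
For $\rho>0$, put $f^{(\rho)}(x)=\rho^{-1}f(x/\rho)$. The process $f^{(\rho)}(R_r)$ under $P_{\rho x}$ has the law of $\rho^{-1}f(R_{r/\rho^2})$ under $P_x$. This dilation is unitary on $L^2(0,\infty)$, so it preserves $\|\cdot\|_*$.

We first prove Theorem \ref{th1}(5). Its building block is a narrow peak with a small two-point function and a large cubic functional. Fix a smooth probability density $\varphi\le2$ with compact support in $(0,1)$.

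\begin{prop}\label{p:peak}
Let $a>0$, $0<\ell\le1/4$, $L=\log(\ell^{-2})$ and $f(x)=a\ell^{-1}\varphi((x-1)/\ell)$. Under $P_0$, the following hold with absolute constants.\\
{\rm(1)} $\|f(R)\|_*^4\le Ca^4L$.\\
{\rm(2)} There is a bounded $K\ge0$ on $(0,\infty)^3$ with $\|K\|_2=1$ and
$$P_0[\langle K,f(R)^{\otimes3}\rangle\ge ca^3L]\ge c .$$
\end{prop}
\proof
The transition density of $R$ is $(y/x)(2\pi s)^{-1/2}e^{-(x-y)^2/2s}(1-e^{-2xy/s})$. For $x\in[1,1+\ell]$, it gives
\begin{equation}\label{hk}
\begin{aligned}
T_sf(x)&\le Ca\min(\ell^{-1},s^{-1/2},s^{-3/2}),&&s>0,\\
T_sf(x)&\ge cas^{-1/2},&&\ell^2\le s\le1 .
\end{aligned}
\end{equation}
Also $T_rf(0)\le Ca\min(1,r^{-3/2})$ and $\int_0^1T_rf(0)dr\ge ca$.

(1) By the Markov property,
$$
\|f(R)\|_*^4\le2\int_0^\infty(T_rf(0))^2dr\int_0^\infty\sup_{[1,1+\ell]}(T_sf)^2\,ds\le Ca^4L .
$$

(2) Let $g(s)=s^{-1/2}1_{[\ell^2,1]}(s)$, so that $\|g\|_2^2=L$. Put $U_r=\int g(s)f(R_{r+s})ds$. For $x\in[1,1+\ell]$, (\ref{hk}) gives $E_xU_0\ge caL$ and
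$$
E_xU_0^2\le Ca^2\int_{\ell^2}^1\frac{ds}s\int_s^1\frac{ds'}{\sqrt{s'(s'-s)}}\le Ca^2L^2 .
$$
Hence $P_x[U_0\ge c_1aL]\ge c_1$ for an absolute constant $c_1>0$.

Let $\Theta=\int_0^1f(R_r)1_{\{U_r\ge c_1aL\}}dr$. The Markov property gives $E_0\Theta\ge ca$, and (\ref{hk}) gives $E_0\Theta^2\le Ca^2$. Therefore $\int_0^1f(R_r)U_r^2dr\ge(c_1aL)^2\Theta\ge ca^3L^2$ with probability at least $c$. Take
$$K(r,s,s')=L^{-1}1_{[0,1]}(r)g(s-r)g(s'-r).$$
\qed

\noindent{\it Proof of Theorem \ref{th1}(5).}
For $j\ge1$, let $f_j$ be the peak with $a_j=2^{-j}$, $L_j=a_j^{-7/2}$ and $\ell_j=e^{-L_j/2}$. Choose $\rho_1\le1/2$ and $\rho_{j+1}<\rho_j/2$ so that $\omega\ge4a_j/\ell_j$ on $(0,2\rho_j]$. Put $\beta=\sum_jf_j^{(\rho_j)}$.

The summands have disjoint supports, contained in $[\rho_j,2\rho_j]$. So $\beta$ is smooth on $(0,\infty)$, satisfies $0\le x\beta(x)\le\omega(x)$, and has integral $1$. In particular it is admissible. By Lemma \ref{l:norm}(2) and Proposition \ref{p:peak}(1),
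$$
J_0(\infty)^{1/4}\le C\sum_j(a_j^4L_j)^{1/4}=C\sum_j2^{-j/8}<\infty .
$$
Let $K_j$ be the kernel of Proposition \ref{p:peak}(2) for $f_j$, dilated unitarily to the time scale $\rho_j^2$. Since $K_j\ge0$ and $\beta\ge f_j^{(\rho_j)}$,
$$P_0[\langle K_j,m^{\otimes3}\rangle\ge c\,2^{j/2}]\ge c\quad\text{for all }j.$$
By Lemma \ref{l:tight}, $\beta$ is not regular.
\qed

The next two propositions, with Theorem \ref{th2}, give Corollary \ref{cor}.

\begin{prop}
Let $0\le\beta(x)\le C/x$ on $(0,1]$, and put $A_j=\int_{2^{-j-1}}^{2^{-j}}\beta(x)dx$. Then $\beta$ is regular if and only if $\sum_{j\ge0}A_j^2<\infty$.
\end{prop}
\proof
We may assume that $\beta$ vanishes on $(1,\infty)$. For $i\in\mathbf Z$ and $4^{-i-1}\le r\le4^{-i}$, the formula for $p_r$ gives
$$
cA_i\le\sqrt r\,k(r)\le C\sum_j4^{-|i-j|}A_j .
$$
By Young's inequality, the series converges if and only if $k\in L^2$. Necessity now follows from Proposition \ref{p:nec}.

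Conversely, let $k\in L^2$. For $r\le x^2$ we use $T_r\beta(x)\le CE_xR_r^{-1}\le C/x$. For $r\ge x^2$, comparison of Gaussian densities gives $T_r\beta(x)\le Ck(2r)$. Hence $A=\sup_x\int_0^\infty(T_r\beta(x))^2dr$ is finite. For two independent Bessel processes with any starting points, $E\langle m,m'\rangle\le A$ by the Cauchy--Schwarz inequality. Starting both at $0$ and using the Markov property, we get $J_0(\infty)=E[\langle m,m'\rangle^2]\le2A^2$. Apply Theorem \ref{th1}(4).
\qed

\begin{prop}
Let $0\le p<2$ and $q>0$. Then $\beta(x)=x^{-p}\sin(x^{-q})$ is regular if and only if $p<1+q/2$.
\end{prop}
\proof
Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbf Z}\chi(2^jx)=1$ for $x>0$. Below, $\rho=2^{-j}$ with $j\ge2$.

Suppose that $p<1+q/2$. The piece $\beta_j=\chi(\cdot/\rho)\beta$ equals $\rho^{1-p}f^{(\rho)}$, where $f(x)=\chi(x)x^{-p}\sin(\nu x^{-q})$ and $\nu=\rho^{-q}$. Put
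$$
h(x,y)=-\frac{2f(x)f(y)}{\nu^2q^2(x^{-2q-2}+y^{-2q-2})} .
$$
Let $\mathcal A=\frac12\partial_x^2+x^{-1}\partial_x+\frac12\partial_y^2+y^{-1}\partial_y$ be the generator of two independent Bessel processes $R,R'$. Differentiation gives
$$
|h|+|\nabla h|+|\mathcal Ah-f\otimes f|\le C\nu^{-1}1_{[1/2,2]^2}.
$$
The time that $R$ spends in $[1/2,2]$ has a second moment bounded uniformly in the starting point. If $R_0=R_0'=x$, It\^o's formula for $h(R,R')$ therefore yields
$$
\|f(R)\|_*^4=E\Big[\Big(\int_0^\infty f(R_r)f(R'_r)dr\Big)^2\Big]\le C\nu^{-2}.
$$
So $\|\beta_j(R)\|_*\le C\rho^{1-p+q/2}$ under every $P_x$, and these bounds are summable. The function $\beta-\sum_{j\ge n}\beta_j$ is bounded. By Lemma \ref{l:norm},
$$
\sup_xJ_x(\epsilon)^{1/4}\le C2^{-n(1-p+q/2)}+C_n\sqrt\epsilon .
$$
Proposition \ref{p:suf} applies for large $n$ and small $\epsilon$.

Suppose now that $p\ge1+q/2$. Replace $\beta$ by $\beta1_{(0,1]}$, and put $\Psi(x)=\chi(x/\rho)x^{1+q}\cos(x^{-q})$. Then $\Psi'=q\chi(x/\rho)\sin(x^{-q})+O(\rho^q)$, so $\int\beta\Psi'dx\ge c\rho^{1-p}$ for small $\rho$. On $(0,1)$ we have $\beta=zu_z-\frac12u_z''-u_z'/x$. Integrating by parts,
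$$
\int\beta\Psi'dx=\int u_z'\Big(-z\Psi+\tfrac12\Psi''-\Psi'/x\Big)dx .
$$
Let $z$ lie in the rectangle $\rho^{-2}/4<\sigma\le\rho^{-2}$, $|\xi|\le\rho^{-2-2q}$. The last bracket is then $O(\rho^{-1-q})$ and is supported in $[\rho/2,2\rho]$. The Cauchy--Schwarz inequality and Proposition \ref{p:lap}(1) give
$$
V(z)\ge c\rho\int_{\rho/2}^{2\rho}|u_z'|^2dx\ge c\rho^{4-2p+2q}.
$$
The integral of $V^2$ over the rectangle is thus at least $c\rho^{4-4p+2q}\ge c$. The rectangles for different $j$ are disjoint, so $V\notin L^2(\mathbb H)$. By Proposition \ref{p:nec}, $\beta$ is not regular.
\qed

\section{Change of probability measure}
It remains to prove Theorem \ref{th2}. Put $\widetilde W_t=\int_0^t\sigma_2(s,Y_s)^{-1}dY_s$. Since $Y$ is the strong solution of $dY=\sigma_2(t,Y)d\widetilde W$, the processes $Y$ and $\widetilde W$ generate the same completed filtration.

Girsanov's theorem removes the bounded drifts $b_0$ and $b_2/\sigma_2$. On each finite time interval, the law of $(X,\widetilde W)$ is therefore equivalent to its law in the {\it reduced model}
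\begin{equation}\label{red}
X_t=x_0+B_t,\qquad\widetilde W_t=W_t+\int_0^{t\wedge\tau}\beta(X_s)ds .
\end{equation}
The Green function of Brownian motion killed at $0$ is at most $2x$ at the point $x$. So the integral in (\ref{red}) converges absolutely, and the same holds in the original model.

In the reduced model, let $Q^t$ be the conditional law of $\widetilde W$ given $\tau=t$. For a path $y$, define its reversal at $t$ by $y^{[t]}_r=y_t-y_{(t-r)\vee0}$, $r\ge0$.

\begin{prop}\label{p:rev}
Let $t>0$.\\
{\rm(1)} If $\beta$ is regular, then $Q^t\ll\mathbb W$.\\
{\rm(2)} If $\beta$ is not regular and $S$ is as in Lemma {\rm\ref{l:01}(3)}, then $y^{[t]}|_{[0,1]}\in S$ for $Q^t$-almost every $y$, and $y^{[t]}|_{[0,1]}\notin S$ for $\mathbb W$-almost every $y$.
\end{prop}
\proof
Given $\tau=t$, the process $(X_{t-r})_{r\le t}$ is a three-dimensional Bessel bridge from $0$ to $x_0$. For $\epsilon<t\wedge1$, its law on $[0,\epsilon]$ is equivalent to that of $R$ under $P_0$; see \cite[Chapters VII and XI]{RY}. On $[\epsilon,t]$ it stays away from $0$. The process $W^{[t]}$ is a Brownian motion on $[0,t]$, independent of the bridge. As in Lemma \ref{l:01}, the conditional law of $\widetilde W^{[t]}$ on $[0,t]$ is thus equivalent to $\mu_\epsilon\otimes\mathbb W$. Reversal preserves Wiener measure on $[0,t]$, and the increments of $\widetilde W$ after $t$ form an independent Brownian motion. Both assertions follow.
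\qed

\noindent{\it Proof of Theorem \ref{th2}.}
(1) On the canonical space of $(\widetilde W,\tau)$, let $\widetilde P$ be the product of $\mathbb W$ and the law of the Brownian first passage time from $x_0$ to $0$. Proposition \ref{p:rev}(1) and the reduction above show that the law of $(\widetilde W,\tau)$ under $P$ is locally absolutely continuous with respect to $\widetilde P$.

Under $\widetilde P$, the compensator of $N$ is absolutely continuous. Also, every local martingale starting at $0$ is a sum of integrals against $\widetilde W$ and the compensated process of $N$; see Kusuoka \cite{Ku}. A locally absolutely continuous change of measure multiplies the compensating measure by a predictable density \cite[Theorem III.3.17]{JS}. It also preserves the representation property relative to the semimartingale $(\widetilde W,N)$ \cite[Theorem III.5.24]{JS}. This proves (1), with $\bar W$ the continuous martingale part of $\widetilde W$ for $P$ and $(\mathcal F_t)$. Its quadratic variation is $t$, so it is a Brownian motion.

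(2) Let $\Delta=\{t>0:\widetilde W^{[t]}|_{[0,1]}\in S\}$. This random set is predictable, because $t\mapsto\widetilde W^{[t]}|_{[0,1]}$ is continuous and adapted.

In the reduced model, Proposition \ref{p:rev}(2) gives $\tau\in\Delta$ almost surely. On $\{\tau>t\}$ the drift in (\ref{red}) is pathwise bounded up to time $t$. So the law of $\widetilde W|_{[0,t]}$ on this event is absolutely continuous with respect to $\mathbb W$, and $\{t\in\Delta,\ \tau>t\}$ is a null event. By Fubini's theorem, $\Delta\cap(0,\tau]$ has Lebesgue measure zero almost surely.

By equivalence on finite intervals, the same holds in the original model, and $\tau\in\Delta$ almost surely on $\{\tau<\infty\}$. Hence
$$
E\int1_{\Delta^c}\,d\Lambda=E\int1_{\Delta^c}\,dN=0 .
$$
Thus $d\Lambda$ is carried by the Lebesgue-null set $\Delta\cap(0,\tau]$. Since $E\Lambda_\infty=P[\tau<\infty]>0$, there is no hazard rate.

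The last statement of the theorem follows from Theorem \ref{th1}(2) and (4).
\qed

\end{document}
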